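# The limits of exponential tilting in the Moran model: weak selection can produce large active information of either sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibrium of an evolving population is commonly obtained by exponentially tilting the neutral distribution. The active information of a set of fit genotypes then lies between 0 and the tilting parameter $\theta$. This article determines how far that description can fail in the haploid Moran model with $N$ individuals, binary sequences of length $d$, unbiased point mutations at rate $\mu$, and constant fitnesses between 1 and $e^{\theta/(N-1)}$. Fix any $\theta>0$, and put $\nu=(N-1)\mu$ and $J=d\min(\nu^2,1/\nu)$. On every landscape, a target occupied with probability at least $1/2$ has active information at most $C(1+J)$. For $N\ge3$ and large $J$ this order is attained. Under the same conditions, other landscapes hold the population on the *least* fit $e^{-cJ}$ fraction of all sequences. For fixed $N$ and $\mu$, the active information in both cases is linear in $d$, however small $\theta$ is. For $N\ge3$, $\nu\le1$ and $d\to\infty$, tilting is asymptotically exact in total variation, uniformly over landscapes, if and only if $\nu\sqrt d\to0$. The constants depend on $\theta$, but not on $N$, $d$ or $\mu$.

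**Keywords:** active information; ancestral selection graph; exponential tilting; fine-tuning; functional information; logarithmic Sobolev inequality; Moran model

## 1. Introduction

In 1930 Fisher likened his fundamental theorem of natural selection to the second law of thermodynamics [1], and two years later Wright pictured evolution as a climb on a landscape [2]. The analogy later became a formula. In the limit of rare mutations, a finite population has a Boltzmann distribution, with population size in the role of inverse temperature [3–5]. Two familiar principles can be read off from it. Selection leaves a population at least as fit as chance would, and fitness differences far below the inverse population size hardly matter [6].

Both principles can be expressed by means of active information (actinfo) [7],

$$I^+=\log\frac{P(A)}{P_0(A)}.$$

Here $A$ is a target, while $P$ and $P_0$ are the distributions of the outcome with and without guidance. The quantity $-\log P_0(A)$ is the functional information of the target [8]. Díaz-Pachón and Hössjer [9] take $A$ to be an upper level set of a specificity function $f$, and regard a system as fine-tuned when $I^+$ is large. Their central model is the tilted distribution

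$$P_\theta(x)=\frac{e^{\theta f(x)}P_0(x)}{\sum_y e^{\theta f(y)}P_0(y)},\tag{1}$$

which is the Boltzmann distribution above. When $0\le f\le1$, its actinfo $I^+(\theta)$ satisfies

$$0\le I^+(\theta)\le\theta.\tag{2}$$

They connect (1) to the Moran model through a fixed state assumption, under which all individuals have the same genotype. Without that assumption, they note that the actinfo of a population is hard to calculate. This leaves a basic question: how much actinfo can selection of a given strength maintain?

### 1.1. Equilibria of finite populations

Models built on the fixed state assumption are reviewed in [10], and their reversibility is analyzed in [11]. The full population process is generally not reversible. In the diffusion limit, reversibility requires parent-independent mutation [12]; see [13] for a recent study of finite populations. One process that the assumption omits is stochastic tunnelling, where a mutant lineage mutates again before it is lost or fixed [14,15].

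Brotto, Bunin and Kurchan argue that a thermal description nevertheless survives coarse-graining on rugged landscapes [16]. Lorenz, Park and Deem calculate the $1/N$ correction to an infinite population [17]. Hledík, Barton and Tkačik bound the rate at which information accumulates in terms of the cost of selection [18]. To our knowledge, the worst-case error of (1) on a large sequence space has not been determined.

Known mechanisms of downhill evolution include Muller's ratchet [19], which relies on biased mutation, and sawtooth landscapes that fluctuate in time [20,21], which act as Brownian motors [22]. We borrow the sawtooth shape, but keep the landscape constant and mutation unbiased. In that setting the equilibrium mean fitness of an infinite population is the largest eigenvalue of a symmetric matrix [23], and Rayleigh's principle shows that it is at least the neutral mean. The same conclusion holds under (1). The loss of fitness found below is therefore absent from both classical limits.

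### 1.2. The present article

We analyze the Moran equilibrium without the fixed state assumption, show that both inequalities in (2) fail, and find the order of the failure for each fixed $\theta$.

Section 2 defines the model. Section 3 gives upper bounds that hold for every landscape. Section 4 shows that the landscape and the equilibrium can, within limits, be prescribed separately. This yields matching lower bounds and the threshold for the validity of (1). Examples and a discussion are given in Sections 5 and 6, and the proofs are collected in Section 7.

## 2. Specificity, target and population

Let $\Omega$ be a finite set of genotypes, and let $q$ be an irreducible mutation kernel that is reversible with respect to $P_0$. Our main case is the *cube*, where $\Omega=\{0,1\}^d$, a mutation flips one uniformly chosen site, and $P_0$ is uniform. The number of ones in $x$ is denoted $|x|$.

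A *landscape* is a specificity function $f:\Omega\to[0,1]$. Given $\theta>0$ and $N\ge2$, the fitness of $x$ is

$$s(x)=e^{\theta f(x)/(N-1)}.$$

The population has $N$ individuals. An individual of type $x$ gives birth at rate $s(x)$ to a copy of itself, which replaces one of the other $N-1$ individuals, chosen uniformly. Independently, each individual mutates according to $q$ at rate $\mu>0$. Put

$$\nu=(N-1)\mu.$$

This is the standard Moran model with mutation decoupled from reproduction, whereas the version sketched in [9] has mutations at birth. The factor $N-1$ makes (1) the exact limit as $\nu\to0$.

Throughout, **$P$ is the equilibrium distribution of the genotype of one individual.** It equals $P_0$ when $f$ is constant. Positive distributions are compared through the metric

$$\Delta(P,Q)=\max_{\emptyset\ne A\subseteq\Omega}\left|\sqrt{-\log P(A)}-\sqrt{-\log Q(A)}\right|.$$

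It controls all targets at once, including very rare ones. Since $z\mapsto e^{-z^2}$ is 1-Lipschitz, it dominates the total variation distance. Since $e^{-\theta}\le P_\theta/P_0\le e^\theta$, we have $\Delta(P_\theta,P_0)\le\sqrt\theta$.

Positive constants such as $c$, $C$ and $\nu_0$ depend only on $\theta$, and on a tolerance $\eta$ when one is present. The values of $c$ and $C$ may change from line to line.

## 3. Active information for Moran systems in equilibrium

### 3.1. An exact chain for one individual

The fixed state assumption replaces the population by a Markov chain on $\Omega$. The following proposition provides such a chain without approximation. Write $Q_n=q+q^2+\dots+q^n$.

**Proposition 1.** *There are matrices $L_1,L_2,\dots$, not depending on $\nu$, such that for $\nu\le\nu_0$ the sum $L=\sum_{n\ge1}\nu^nL_n$ is a Markov generator on $\Omega$ with $PL=0$. The generator $L_1$ is reversible with respect to $P_\theta$, and for $x\ne y$,*

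$$q(x,y)\le L_1(x,y),\qquad |L_n(x,y)|\le C^nQ_n(x,y),\qquad L(x,y)\ge\nu(1-C\nu)L_1(x,y).\tag{3}$$

The first term of the series produces exponential tilting. The later terms describe the interaction of several mutations.

### 3.2. Bounds for all landscapes

Write $Q(g)$ for the mean of $g$ under $Q$, and define

$$\mathrm{Ent}_Q(g)=Q(g\log g)-Q(g)\log Q(g),\qquad \mathcal E(u)=\tfrac12\sum_{x,y}P_0(x)q(x,y)[u(y)-u(x)]^2.$$

Let $\Lambda\ge1$ be such that $\mathrm{Ent}_{P_0}(u^2)\le\Lambda\mathcal E(u)$ for all $u$. On the cube, Gross's logarithmic Sobolev inequality [24] says that $\Lambda=d$ has this property.

**Theorem 1.** *For every $N\ge2$, every $\nu>0$ and every landscape,*

$$\Delta(P,P_\theta)\le C\nu\sqrt\Lambda,\qquad \Delta(P,P_0)\le C\sqrt{\Lambda/\nu}.\tag{4}$$

*In particular, on the cube,*

$$\Delta(P,P_0)\le\sqrt\theta+C\sqrt J,\qquad\text{where } J=d\min(\nu^2,1/\nu).\tag{5}$$

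*Hence $I^+\le C(1+J)$ whenever $P(A)\ge1/2$, and $I^+\ge-C(1+J)$ whenever $P_0(A)\ge1/2$.*

Rare mutations keep the population close to $P_\theta$, and very frequent mutations keep it close to $P_0$. In the range $d^{-1/2}\ll\nu\ll d$, the bound (5) permits much more actinfo than (2).

## 4. Landscapes with large active information

In this section $\Omega$ is the cube.

### 4.1. The effective height of a step

When $f$ depends only on $|x|$, so does $P(x)/P_\theta(x)$. Denote their values at $|x|=k$ by $f_k$ and $h_k$.

**Proposition 2.** *Suppose $f$ depends only on $|x|$.*

*(a) There are numbers $\gamma_k$, not depending on $\nu$, such that $|\gamma_k|\le C$ and, for $\nu\le\nu_1$ and $0\le k<d$,*

$$\left|\log\frac{h_{k+1}}{h_k}-\nu\gamma_k\right|\le C\nu^2.\tag{6}$$

*(b) Let $4\le k\le d-5$. Suppose fitness equals $s$ on $\{k-4,\dots,k\}$ and $s'$ on $\{k+1,\dots,k+5\}$, and that $t=\theta(f_{k+1}-f_k)$ satisfies $|t|\le1$. Then*

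$$\sum_{j=k-2}^{k+2}\gamma_j=\frac{\omega_N}{288}\left(\frac1s+\frac1{s'}\right)t^3+O\left(|t|^5+\left|\frac kd-\frac12\right|+\frac1d\right),\tag{7}$$

*where $\omega_N=(N-2)(N+3)/(N-1)^2$ and the implied constant is absolute.*

Note that $1\le\omega_N\le2$ for $N\ge3$. Informally, the population responds to a step of height $t$ as though its height were $t+c\nu t^3$. Because the correction is nonlinear, one step up of height $2t$ outweighs two steps down of height $t$. A landscape that repeats this pattern stays bounded, yet pushes the population steadily in one direction.

### 4.2. Prescribing the landscape and the equilibrium separately

**Theorem 2.** *Fix $\theta>0$ and $0<\eta<1/2$. There are positive constants $\delta$, $\nu_*$, $d_0$ and $C$ with the following property. Let $N\ge3$, $d\ge d_0$ and $0<\nu\le\nu_*$. Let $F:\{0,\dots,d\}\to[\eta,1-\eta]$ and $V:\{0,\dots,d\}\to\mathbb R$ satisfy*

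$$|F(k+1)-F(k)|\le\delta,\qquad |V(k+1)-V(k)|\le\delta\nu.$$

*Then there are a landscape $f$, with $|f(x)-F(|x|)|\le\eta$ for all $x$, and a number $Z$ such that*

$$\left|\log\frac{P(x)}{P_\theta(x)}-V(|x|)-Z\right|\le C\nu\tag{8}$$

*on $W=\{x:\big||x|-d/2\big|\le\delta d\}$. Moreover, $P(W^c)\le Ce^{-\delta^2d}$.*

No relation between $F$ and $V$ is required. The factor $e^{\theta f}$ in (1) is bounded, whereas $V$ may vary by an amount of order $\nu d$. When $\nu^2d$ is large, $V$ can therefore determine where the population is found, whatever the overall shape $F$ of the landscape. By (6), the restriction on the slope of $V$ is of the correct order.

### 4.3. Fine-tuning and its reversal

**Theorem 3.** *Fix $\theta>0$ and $0<\eta<1/2$. There are $c,J_0>0$ such that, whenever $N\ge3$ and $J\ge J_0$, landscapes of both of the following kinds exist. They may depend on $N$, $d$ and $\mu$. The target is $A=\{f\ge1/2\}$.*

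*(i) A landscape with $I^+\ge cJ$ and*

$$P_0(f\le\eta)\ge1-e^{-cJ},\qquad P(f\ge1-\eta)\ge1-e^{-cJ}.$$

*(ii) A landscape with $I^+\le-cJ$ and*

$$P_0(f\ge1-\eta)\ge1-e^{-cJ},\qquad P(f\le\eta)\ge1-e^{-cJ}.$$

Thus both actinfo bounds of Theorem 1 have the correct order when $N\ge3$ and $J$ is large. In case (ii), a sequence drawn at random almost always has nearly maximal specificity, while a sequence drawn from the selected population almost always has nearly minimal specificity.

**Corollary 1.** *Fix $\theta>0$ and let $d\to\infty$, with $N\ge3$ and $\nu\le1$ depending on $d$ in any way. Then $\sup_f\|P-P_\theta\|_{\mathrm{TV}}$ tends to 0 if and only if $\nu\sqrt d\to0$. It tends to 1 if and only if $\nu\sqrt d\to\infty$.*

**Remark 1.** For accuracy on all landscapes, the usual condition $N\mu\ll1$ must therefore be strengthened to $N\mu\sqrt d\ll1$. In terms of the mutation rate $u=\mu/d$ per site, this reads $Nu\,d^{3/2}\ll1$.

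## 5. Examples

**Example 1 (Molecular machines).** In Example 4 of [9], $x$ records which of $d$ parts function, and $A=\{(1,\dots,1)\}$. Take unbiased mutation and any specificity function with values in $[0,1]$. Since $-\log P_\theta(A)\le d\log2+\theta$, Theorem 1 gives $|I^+-I^+(\theta)|\le C\nu d$ for $\nu\le1$. This justifies the tilting formula for that target when $\nu d$ is small, for every population size.

**Example 2 (A population in a fixed state).** Fix $N\ge3$ and let $\nu=d^{-1/4}$. Mutations become rare as $d\to\infty$, while the mean time needed to resolve a polymorphism stays bounded. The population is therefore monomorphic with probability tending to 1. Nevertheless, Corollary 1 provides landscapes on which $P$ and $P_\theta$ are asymptotically singular. The fixed state assumption can hold while the equilibrium derived from it is wrong.

**Example 3 (Testing fine-tuning).** Fix $N\ge3$, $\mu$ and $\theta$, so that $J$ is proportional to $d$. Sample one individual and reject neutrality if its genotype lies in $A$. Under (1), the power of this test is at most $e^\theta$ times its level. In case (i) of Theorem 3, both error probabilities are instead exponentially small in $d$. In case (ii), inferring fitness from enrichment relative to $P_0$ ranks $A$ and its complement in the wrong order.

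## 6. Discussion

For fixed selection strength, $N\ge3$ and large $J$, the largest actinfo of a target occupied with probability at least $1/2$ is of order $J$. The tilting parameter therefore does not bound the information that selection maintains, and selection need not favor the fitter genotypes at equilibrium. The constants are uniform in $N$, so these effects persist in the diffusion scaling, where $N\to\infty$ with $\theta$ and $\nu$ fixed.

The landscapes of Section 4 are constructed, and their information resides in the arrangement of the steps. We make no claim about how common they are in nature. The constants are also small when $\theta$ is small, since the force in (7) is cubic in the step height.

Several extensions remain. A first is to find the sharp dependence on $\theta$. A second is to determine how quickly these equilibria are approached. A third is to include recombination. Finally, our lower bounds exclude $N=2$, where $\omega_N=0$.

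## 7. Proofs

Speed up time by the factor $N-1$. Individual $i$ then replaces each $j\ne i$ at rate $s(x_i)$, and mutates at rate $\nu$. Write

$$\pi=P_\theta,\qquad \varepsilon=e^{\theta/(N-1)}-1,\qquad \sigma=(N-1)\varepsilon\le e^\theta.$$

**Proof of Proposition 1.** We use the ancestral selection graph [25] and its returns to a single line, which also appear in [26].

Construct the stationary population from independent Poisson processes. For each ordered pair $(i,j)$ there are two kinds of arrows:

- Neutral arrows occur at rate 1 and copy the type of $i$ to $j$.
- Selective arrows occur at rate $\varepsilon$ and carry a uniform mark $U$. They copy the type only if $U\le(s(x_i)-1)/\varepsilon$.

Mutation points occur at rate $\nu$ on each line. Each carries an independent random map $\Phi:\Omega\to\Omega$ with $\Phi(z)\sim q(z,\cdot)$, which is applied to the type on that line.

Trace the potential ancestors of one individual backwards from time 0. A neutral arrow into a traced line moves that line to the source of the arrow, and a selective arrow adds its source. The number $n$ of lines increases at rate $\varepsilon n(N-n)\le\sigma n$ and decreases at rate $n(n-1)$. There is first a single line for an exponential time of rate $\sigma$. Then comes an excursion with several lines, which ends at a backward time $\tau$ when one line remains.

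Let $\ell$ be the total length of the lines in this excursion. Measured by the clock $\int n\,dt$, the process $m=n-1$ increases at rate at most $e^\theta$ and decreases at rate $m$. Hence $\ell$ is stochastically dominated by the busy period of an $M/M/\infty$ queue with arrival rate $e^\theta$. That period has an exponential moment, because the function $2^m$ has drift $2^m(e^\theta-m/2)$ for the queue. Consequently,

$$\mathbb E\,\ell^n\le C^nn!.\tag{9}$$

For fixed $t$, the population at time $-t$ is independent of the Poisson processes on $(-t,0]$. Approximate the backward stopping time $\tau$ from above by discrete stopping times. It follows that the population just before $-\tau$ is stationary and independent of everything explored. By exchangeability, the remaining line has a type with distribution $P$.

Let $K(x,y)$ be the probability that the excursion, read forwards from type $x$, ends with type $y$. Taking account of the final single-line stretch gives

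$$P=PK\,\sigma[\sigma I-\nu(q-I)]^{-1}.$$

Thus $PL=0$ for the Markov generator $L=\nu(q-I)+\sigma(K-I)$.

Let $K_m$ be the conditional version of $K$, given the arrows of the excursion and that it contains $m$ mutation points. These points are uniformly placed, so $K_m$ does not depend on $\nu$. For $x\ne y$,

$$L(x,y)=\nu q(x,y)+\sigma\sum_{m\ge1}\mathbb E\left[e^{-\nu\ell}\frac{(\nu\ell)^m}{m!}K_m(x,y)\right].\tag{10}$$

The final type is obtained by applying some subset of the $m$ random maps to $x$, in chronological order. A fixed subset of size $j$ produces the distribution $q^j(x,\cdot)$. A union bound gives $K_m(x,y)\le2^mQ_m(x,y)$.

Expand the exponential in (10). The coefficient of $\nu^n$ in the sum over $m$ has absolute value at most $3^n\mathbb E(\ell^n)Q_n(x,y)/n!$. By (9), the series converges absolutely for small $\nu$, and the second bound in (3) holds.

With one mutation point, only the original and the mutant type occur. Hence $K_1(x,y)\le q(x,y)$ and

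$$L_1(x,y)=q(x,y)+\sigma\mathbb E[\ell K_1(x,y)]=\beta(x,y)q(x,y),$$

where $\beta\ge1$ depends only on $N$, $\theta$, $s(x)$ and $s(y)$. Keeping only $m=1$ in (10) gives

$$L(x,y)\ge\nu L_1(x,y)-\nu^2\sigma\mathbb E(\ell^2)q(x,y).$$

This proves the other two bounds in (3).

For reversibility, apply the construction to a model with just the types $x$ and $y$, in which a mutation switches the type. The number $m$ of individuals of type $y$ increases at rate $(N-m)(ms(y)+\nu)$ and decreases at rate $m((N-m)s(x)+\nu)$. As $\nu\to0$, the stationary distribution of this birth–death chain concentrates on $\{0,N\}$. The ratio of its masses at $N$ and 0 is

$$\prod_{m=1}^{N-1}\frac{ms(y)+\nu}{ms(x)+\nu}\longrightarrow e^{\theta[f(y)-f(x)]}.$$

In this model $PL_1=O(\nu)$, so the limit equals $\beta(x,y)/\beta(y,x)$. Together with the reversibility of $q$, this shows that $\pi(x)L_1(x,y)$ is symmetric in the original model. ∎

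The next lemma is a form of Herbst's argument [27].

**Lemma 1.** *Let $P,Q$ be positive distributions and $h=P/Q$. If $\rho>0$ and $\mathrm{Ent}_Q(h^p)\le\rho p^2Q(h^p)$ for all real $p$, then $\Delta(P,Q)\le\sqrt\rho$.*

*Proof.* The function $H(p)=p^{-1}\log Q(h^p)$ extends smoothly to $p=0$. It satisfies $H(1)=0$ and

$$0\le H'(p)=\frac{\mathrm{Ent}_Q(h^p)}{p^2Q(h^p)}\le\rho.$$

For $p\ge1$, both $Q(h^p)$ and $P(h^{-p})=Q(h^{1-p})$ are therefore at most $e^{\rho p(p-1)}$.

Put $a=-\log Q(A)$ and $b=-\log P(A)$. Hölder's inequality gives $b\ge(1-1/p)a-\rho(p-1)$. If $a>\rho$, the choice $p=\sqrt{a/\rho}$ yields $\sqrt b\ge\sqrt a-\sqrt\rho$. If $a\le\rho$, that inequality is trivial. Interchanging $P$ and $Q$ completes the proof. ∎

**Proof of Theorem 1.** For $p\ne0$, let $\varphi$ be an antiderivative of $z^{p-2}$. For all $a,b>0$,

$$(b-a)[\varphi(b)-\varphi(a)]\ge\frac4{p^2}\left(b^{p/2}-a^{p/2}\right)^2,\qquad a[\varphi(b)-\varphi(a)]\le\frac{b^p-a^p}{p}.\tag{11}$$

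The first inequality is Cauchy–Schwarz. The second states that $\int_a^b(z-a)z^{p-2}dz\ge0$.

*The first bound in (4), for small $\nu$.* By (3), $L=\nu'L_1+R$, where $\nu'\ge\nu/2$ and $R$ is a Markov generator satisfying

$$0\le R(x,y)\le\sum_{n\ge2}(C\nu)^nQ_n(x,y),\qquad x\ne y.$$

Let $h=P/\pi$ and $u=h^{p/2}$. Reversibility of $L_1$ and the first inequality in (11) give

$$-PL_1\varphi(h)\ge4e^{-\theta}p^{-2}\mathcal E(u).$$

The triangle inequality along a stationary $q$-walk, followed by Cauchy–Schwarz, gives

$$\sum_{x,y}P_0(x)q^j(x,y)\,|u(y)^2-u(x)^2|\le2j\sqrt{2\mathcal E(u)P_0(u^2)}.$$

Together with the second inequality in (11), this shows that

$$PR\varphi(h)\le\frac1p\sum_{x\ne y}\pi(x)R(x,y)[u(y)^2-u(x)^2]\le\frac{C\nu^2}{|p|}\sqrt{\mathcal E(u)\pi(u^2)}.$$

Since $PL\varphi(h)=0$, we conclude that $\mathcal E(u)\le Cp^2\nu^2\pi(u^2)$.

The Holley–Stroock comparison [28] states that $\mathrm{Ent}_\pi\le\max(\pi/P_0)\,\mathrm{Ent}_{P_0}$. Hence $\mathrm{Ent}_\pi(h^p)\le C\Lambda\nu^2p^2\pi(h^p)$, and Lemma 1 applies.

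*The second bound in (4).* Now let $h=P/P_0$ and $u=h^{p/2}$. Let $X_1,X_2$ be the types of two individuals in equilibrium. Stationarity and exchangeability give

$$0=\nu(Pq-P)(x)+(N-1)\mathbb E\left[(s(X_1)-s(X_2))1_{\{X_1=x\}}\right].$$

By reversibility of $q$, it follows that $|(q-I)h|\le\sigma h/\nu$. For $p\notin\{0,1\}$, take $\varphi(z)=z^{p-1}/(p-1)$ in (11) to obtain

$$\frac4{p^2}\mathcal E(u)\le P_0\big(\varphi(h)(I-q)h\big)\le\frac{\sigma}{\nu|p-1|}P_0(h^p).$$

Thus $e(p)=\mathrm{Ent}_{P_0}(h^p)/P_0(h^p)$ is at most $\Lambda\sigma p^2/(2\nu)$ when $|p-1|\ge1/2$.

Also $e(p)=p\kappa'(p)-\kappa(p)$ for the convex function $\kappa(p)=\log P_0(h^p)$, so $e$ is nondecreasing for $p>0$. On $[1/2,3/2]$ this gives $e(p)\le e(3/2)\le9\Lambda\sigma p^2/(2\nu)$. Lemma 1 now proves the second bound for every $\nu>0$.

When $\nu$ is bounded below, the first bound follows from the second, since $\Delta(P_0,\pi)\le\sqrt\theta$ and $\Lambda\ge1$. The triangle inequality gives (5). The last assertions follow from (5) and $\log P(A)\le I^+\le-\log P_0(A)$. ∎

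**Proof of Proposition 2.** Recording only $|x|$ gives a Moran model on $\{0,\dots,d\}$ with $q(j,j+1)=1-j/d$ and $q(j,j-1)=j/d$. We work with this model, writing $s_j$ for its fitnesses and $\pi_j$ for its tilted distribution.

*Part (a).* Put $\tilde c_k=\pi_kL_1(k,k+1)$. The stationary flows of $L$ across the cut between $k$ and $k+1$ balance, so

$$\tilde c_k(h_{k+1}-h_k)=\sum_{n\ge2}\nu^{n-1}\sum_{i\le k<j}\left[\pi_ih_iL_n(i,j)-\pi_jh_jL_n(j,i)\right].\tag{12}$$

At each step, a stationary $q$-walk crosses this cut in a given direction with probability $P_0(k)q(k,k+1)\le e^\theta\tilde c_k$. A union bound and (3) therefore give

$$\sum_{i\le k<j}\left[\pi_i|L_n(i,j)|+\pi_j|L_n(j,i)|\right]\le C^n\tilde c_k.\tag{13}$$

Only indices within distance $n$ of $k$ contribute to this sum.

Let $D(\nu)=\max_k|\log(h_{k+1}/h_k)|$. If $D(\nu)\le1$, then (12) and (13) give

$$|h_{k+1}/h_k-1|\le\sum_{n\ge2}\nu^{n-1}(eC)^n.$$

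For sufficiently small $\nu_1$ and $\nu\le\nu_1$, the inequality $D(\nu)\le1$ thus implies $D(\nu)\le C\nu\le1/2$.

For fixed $N,d,f$, the function $D$ is continuous. It tends to 0 as $\nu\to0$, because $PL_1=O(\nu)$ and $L_1$ is irreducible. Hence $D(\nu)\le C\nu$ throughout $(0,\nu_1]$.

Divide (12) by $\tilde c_kh_k$. In the term $n=2$, the ratios $h_i/h_k$ and $h_j/h_k$ equal $1+O(\nu)$. The later terms sum to $O(\nu^2)$. This proves (6) with

$$\gamma_k=\tilde c_k^{-1}\sum_{i\le k<j}[\pi_iL_2(i,j)-\pi_jL_2(j,i)],$$

and (13) gives $|\gamma_k|\le C$.

*Part (b).* By (a), the sum in (7) equals

$$\Gamma=\lim_{\nu\to0}\frac{h_{k+3}-h_{k-2}}\nu.$$

We calculate this limit with $N,d,f$ fixed. No uniformity in these parameters is needed here, since (6) already supplies it.

*Step 1: an identity.* Write the generator of the population, regarded as a vector of type counts, as $\mathcal S+\nu\mathcal M$. Here $\mathcal S$ describes reproduction and $\mathcal M$ mutation.

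Let $\phi(i,j)$ be the probability under $\mathcal S$ that one individual of type $j$ takes over from $N-1$ of type $i$. The generator with rates $G(i,j)=Nq(i,j)\phi(i,j)$ is reversible with respect to $\pi$, because $\phi(i,j)/\phi(j,i)=(s_j/s_i)^{N-1}$. Put $c_j=\pi_jG(j,j+1)$.

Choose $\psi$ with $\psi_{j+1}-\psi_j=1/c_j$ for $k-2\le j\le k+2$, and with all other increments zero. Then $G\psi$ vanishes except at $k-2$ and $k+3$, and $PG\psi=h_{k-2}-h_{k+3}$.

For a population $z$ with types $z_1,\dots,z_N$, let $\Psi(z)$ be the expected value of $\psi$ at the type that eventually takes over under $\mathcal S$. Then $\mathcal S\Psi=0$, so $\mathcal M\Psi$ has equilibrium mean zero. Therefore

$$h_{k+3}-h_{k-2}=\mathbb E\,B,\qquad B(z)=\mathcal M\Psi(z)-\frac1N\sum_{i=1}^NG\psi(z_i).\tag{14}$$

The function $B$ vanishes on monomorphic populations.

*Step 2: polymorphic populations.* The stationary distribution of the population is a bounded rational function of $\nu>0$. It has an expansion $\Pi_0+\nu\Pi_1+O(\nu^2)$, with $\Pi_0\mathcal S=0$ and $\Pi_1\mathcal S=-\Pi_0\mathcal M$. Thus $\Pi_0$ is supported on monomorphic populations, with weights $\pi_j$.

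Polymorphic populations are transient under $\mathcal S$, so the second equation determines $\Pi_1$ on them. It vanishes there except at the populations $z_{j,m}$ with $m$ individuals of type $j+1$ and $N-m$ of type $j$, where it equals

$$w_j(m)=\frac{N\pi_jq(j,j+1)}{s_j\,m(N-m)}\left(\frac{s_{j+1}}{s_j}\right)^{m-1},\qquad 1\le m<N.$$

Indeed, these weights balance the $\mathcal S$-flows between consecutive values of $m$. The flows from $m=1$ and $m=N-1$ into monomorphic populations are $N\pi_jq(j,j+1)$ and $N\pi_{j+1}q(j+1,j)$, which equal the opposite mutational flows. Weights of this form are known from boundary mutation models [29]. By (14),

$$\Gamma=\sum_j\sum_{m=1}^{N-1}w_j(m)B(z_{j,m}).$$

*Step 3: the three contributing edges.* We have $B(z_{j,m})=0$ if either $\psi$ or fitness is constant on $\{j-1,\dots,j+2\}$. In the latter case this holds because $\Psi$ is the population average of $\psi$, both before and after a mutation. Only $j=k-1,k,k+1$ remain.

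Put $r=s'/s$, $q_+=q(k,k+1)$, $q_-=q(k+1,k)$, and

$$\phi_m=\frac{1-r^{-m}}{1-r^{-N}},\qquad \chi_m=\frac{r^m-1}{r^N-1},$$

with limits understood when $r=1$. By the gambler's ruin formula, $m$ individuals of fitness $s'$ take over from $N-m$ of fitness $s$ with probability $\phi_m$. Individuals of equal fitness are equally likely to become the common ancestor.

At $z_{k-1,m}$, a mutation $k\to k+1$ changes $\Psi$ by

$$\phi_1(\psi_{k+1}-\psi_k)+\frac{N-m}{c_{k-1}}\left(\frac1N-\frac{1-\phi_1}{N-1}\right).$$

The first term is cancelled by the subtraction in (14), as are the effects of all other mutations. Mutations $k\to k+1$ occur at rate $mq_+$ under $\mathcal M$, and $w_{k-1}(m)=Nc_{k-1}/[sm(N-m)]$. The contribution of $j=k-1$ is therefore

$$q_+(N\phi_1-1)/s.$$

At $z_{k+1,m}$, the same calculation applies to mutations $k+1\to k$, whose fixation probability is $\phi_1r^{1-N}$. The contribution of $j=k+1$ is

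$$q_-(1-N\phi_1r^{1-N})/s'.$$

At $z_{k,m}$ we have $B=\mathcal M\Psi$. Use $\phi_{m+1}-\phi_m=\phi_1r^{-m}$, $c_k=N\pi_kq_+\phi_1$ and $\pi_{k+1}q_-=\pi_kq_+r^{N-1}$. The mutations $k\to k-1$, $k\to k+1$, $k+1\to k$ and $k+1\to k+2$ give, in that order,

$$B(z_{k,m})=-\frac{1-\phi_m}{\pi_k}+\frac{(N-m)r^{-m}}{N\pi_k}-\frac{mr^{N-m}}{N\pi_{k+1}}+\frac{\phi_m}{\pi_{k+1}}.$$

Since $1-\phi_m=r^{-m}(1-\chi_m)$ and $\phi_m=r^{N-m}\chi_m$, this equals

$$\left(\chi_m-\frac mN\right)\left(\frac{r^{-m}}{\pi_k}+\frac{r^{N-m}}{\pi_{k+1}}\right).$$

The contribution of $j=k$ is thus $(q_+/s'+q_-/s)T$, where

$$T=\sum_{m=1}^{N-1}\frac{N\chi_m-m}{m(N-m)}.$$

Adding the three contributions gives the exact formula

$$\Gamma=q_+\left[\frac{N\phi_1-1}s+\frac T{s'}\right]+q_-\left[\frac{1-N\phi_1r^{1-N}}{s'}+\frac Ts\right].\tag{15}$$

*Step 4: expansion.* Write $r=e^{2a}$, so that $a=t/[2(N-1)]$ and $|Na|\le1$. Pairing $m$ with $N-m$ gives

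$$T=-\sum_{m=1}^{N-1}\frac{N\sinh(ma)\sinh((N-m)a)}{m(N-m)\sinh(Na)}=-a\sum_{m=1}^{N-1}\left[1-\frac{a^2m(N-m)}3+O(N^4a^4)\right].$$

Since $\sum_m m(N-m)=(N^3-N)/6$, it follows that

$$(N-1)\tanh a+T=\frac{a^3(N-1)(N-2)(N+3)}{18}+O(|t|^5)=\frac{\omega_Nt^3}{144}+O(|t|^5).\tag{16}$$

Both brackets in (15) are bounded by an absolute constant, because $T=O(|t|)$ and the numbers $N\phi_1$ and $N\phi_1r^{1-N}$ lie in $[e^{-1},e]$. Replacing $q_+$ and $q_-$ by $1/2$ therefore causes an error $O(|k/d-1/2|+1/d)$. After this replacement, the identity $\phi_1(1-r^{-N})=1-r^{-1}$ turns (15) into

$$\frac12\left(\frac1s+\frac1{s'}\right)\left[(N-1)\tanh a+T\right].$$

Now (7) follows from (16). ∎

**Proof of Theorem 2.** We choose small constants in the order $b$, $\delta$, $\nu_*$, and take $d_0$ large in terms of $\delta$.

Extend $F$ by its last value beyond $d$. For parameters $\alpha_i\in[-1,1]$, define

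$$f_k=\begin{cases}F(15i),&15i-2\le k\le15i+2,\\ F(15i)-\alpha_ib,&15i+3\le k\le15i+7,\\ F(15i)+\alpha_ib,&15i+8\le k\le15i+12.\end{cases}$$

Then $|f_k-F(k)|\le b+12\delta\le\eta$, so $f$ is a landscape. Let $\mathcal I$ be the set of $i$ for which $[15i,15i+15]$ meets $[d/2-\delta d,d/2+\delta d]$. Put $\alpha_i=0$ for $i\notin\mathcal I$.

Between $15i$ and $15i+15$, the function $\theta f$ has three steps, of heights

$$-\alpha_i\theta b,\qquad 2\alpha_i\theta b,\qquad -\alpha_i\theta b+O(\delta).$$

Proposition 2(b) applies to each of them when $i\in\mathcal I$. Uniformly in all the parameters,

$$\sum_{j=15i}^{15i+14}\gamma_j=\frac{\omega_N(\alpha_i\theta b)^3}{24s_{15i}}+O(b^4+\delta).$$

Recall that $\omega_N\ge1$ and $s_{15i}\le e^\theta$. Choose $b$ and then $\delta$ so that the sum is at least $30\delta$ when $\alpha_i=1$, and at most $-30\delta$ when $\alpha_i=-1$. By (6), we may then choose $\nu_*\le1$ so that

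$$g_i(\alpha)=\log\frac{h_{15i+15}}{h_{15i}}-[V(15i+15)-V(15i)]$$

is nonnegative when $\alpha_i=1$ and nonpositive when $\alpha_i=-1$, whatever the other parameters are.

The map $g:[-1,1]^{\mathcal I}\to\mathbb R^{\mathcal I}$ is continuous. The Poincaré–Miranda theorem [30] states that a continuous map with these signs on opposite faces has a zero. At such a zero, $\log h-V$ has the same value $Z$ at all endpoints of the intervals indexed by $\mathcal I$. Within each interval, both $\log h$ and $V$ vary by $O(\nu)$. This proves (8).

Finally, $\min_kh_k\le1$, so (6) gives $\max_kh_k\le e^{C\nu d}$. By Hoeffding's inequality,

$$P(W^c)\le2e^{\theta+C\nu d-2\delta^2d}.$$

This is at most $2e^\theta e^{-\delta^2d}$ after decreasing $\nu_*$. ∎

**Proof of Theorem 3.** Use the constants of Theorem 2 for the tolerance $\eta/2$.

First suppose $\nu\le\nu_*$, so that $J=\nu^2d$. Put $\lambda=\delta\nu$ and $V(k)=\lambda k$. For (i), let $F$ equal $\eta/2$ up to $d/2+\lambda d/20$, equal $1-\eta/2$ from $d/2+\lambda d/10$ onwards, and be linear in between. For (ii), replace $F$ by $1-F$. The slope is at most $20/(\lambda d)$ in absolute value, so Theorem 2 applies when $J$ is large.

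Let $Q(x)\propto P_0(x)e^{\lambda|x|}$. Under $Q$ the sites are independent, with means between $1/2+\lambda/5$ and $1/2+\lambda/4$. In particular, $Q(W)\ge1/2$ for large $d$. By (8), the values of $P/Q$ on $W$ differ by at most a constant factor. Since $P(W)\le1$, it follows that $P\le CQ$ on $W$. Hoeffding's inequality gives

$$P\left(|X|\le\frac d2+\frac{\lambda d}{10}\right)\le Ce^{-\lambda^2d/50}+Ce^{-\delta^2d},\qquad P_0\left(|X|\ge\frac d2+\frac{\lambda d}{20}\right)\le e^{-\lambda^2d/200}.$$

Because $|f-F|\le\eta/2$, these are the required probability bounds. The bounds on $I^+$ follow after decreasing $c$.

Now suppose $\nu>\nu_*$, and let $d'=\lfloor d\nu_*/\nu\rfloor$. This is large when $J$ is, since $J\le d/\nu$. If $f$ depends only on the first $d'$ sites, those sites form a Moran model on $\{0,1\}^{d'}$ with mutation parameter $\nu'=\nu d'/d\in[\nu_*/2,\nu_*]$. Moreover,

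$$(\nu')^2d'\ge\frac{\nu_*^3d}{8\nu}\ge\frac{\nu_*^3}8J.$$

The first case, applied to this smaller cube, completes the proof. ∎

**Proof of Corollary 1.** It suffices to consider subsequences along which $\nu\sqrt d\to\kappa\in[0,\infty]$.

If $\kappa=0$, the supremum tends to 0 by (4). If $\kappa<\infty$, then $\Delta(P,P_\theta)$ is uniformly bounded. No sequence of sets can then satisfy $P(A)\to1$ and $P_\theta(A)\to0$, so the supremum stays away from 1.

If $\kappa=\infty$, Theorem 3(i) gives $P(A)\to1$ and $P_\theta(A)\le e^\theta P_0(A)\to0$. The supremum therefore tends to 1.

It remains to show that the supremum stays away from 0 when $0<\kappa<\infty$. Apply Theorem 2 with $\eta=1/4$, $F=1/2$ and $V(k)=\delta\nu k$. By the central limit theorem and $P_\theta\ge e^{-\theta}P_0$, both sets

$$W_\pm=\{x\in W:\ \pm(|x|-d/2)\ge\sqrt d\}$$

have $P_\theta$-probability bounded away from 0. By (8), every value of $P/P_\theta$ on $W_+$ exceeds every value on $W_-$ by a factor of at least $e^{2\delta\kappa-o(1)}$. Hence $|P/P_\theta-1|$ is bounded away from 0 on one of these sets, and the total variation distance is bounded away from 0 as well. ∎

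## References

1. Fisher, R.A. *The Genetical Theory of Natural Selection*; Clarendon Press, 1930.
2. Wright, S. The roles of mutation, inbreeding, crossbreeding and selection in evolution. *Proc. Sixth Int. Congr. Genet.* **1932**, *1*, 356–366.
3. Iwasa, Y. Free fitness that always increases in evolution. *J. Theor. Biol.* **1988**, *135*, 265–281.
4. Berg, J.; Willmann, S.; Lässig, M. Adaptive evolution of transcription factor binding sites. *BMC Evol. Biol.* **2004**, *4*, 42.
5. Sella, G.; Hirsh, A.E. The application of statistical physics to evolutionary biology. *Proc. Natl. Acad. Sci. USA* **2005**, *102*, 9541–9546.
6. Ohta, T. Slightly deleterious mutant substitutions in evolution. *Nature* **1973**, *246*, 96–98.
7. Dembski, W.A.; Marks, R.J., II. Conservation of information in search: Measuring the cost of success. *IEEE Trans. Syst. Man Cybern. A* **2009**, *39*, 1051–1061.
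8. Hazen, R.M.; Griffin, P.L.; Carothers, J.M.; Szostak, J.W. Functional information and the emergence of biocomplexity. *Proc. Natl. Acad. Sci. USA* **2007**, *104*, 8574–8581.
9. Díaz-Pachón, D.A.; Hössjer, O. Assessing, testing and estimating the amount of fine-tuning by means of active information. arXiv:2208.13828, 2022.
10. McCandlish, D.M.; Stoltzfus, A. Modeling evolution using the probability of fixation: History and implications. *Q. Rev. Biol.* **2014**, *89*, 225–252.
11. Manhart, M.; Haldane, A.; Morozov, A.V. A universal scaling law determines time reversibility and steady state of substitutions under selection. *Theor. Popul. Biol.* **2012**, *82*, 66–76.
12. Li, Z.; Shiga, T.; Yao, L. A reversibility problem for Fleming–Viot processes. *Electron. Commun. Probab.* **1999**, *4*, 65–76.
13. Braha, D.; de Aguiar, M.A.M. Selection mechanisms, stationary distributions, and reversibility in multiallelic Moran models. arXiv:2607.06732, 2026.
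14. Iwasa, Y.; Michor, F.; Nowak, M.A. Stochastic tunnels in evolutionary dynamics. *Genetics* **2004**, *166*, 1571–1579.
15. Weissman, D.B.; Desai, M.M.; Fisher, D.S.; Feldman, M.W. The rate at which asexual populations cross fitness valleys. *Theor. Popul. Biol.* **2009**, *75*, 286–300.
16. Brotto, T.; Bunin, G.; Kurchan, J. Extending the applicability of thermal dynamics to evolutionary biology. arXiv:1507.07453, 2015.
17. Lorenz, D.M.; Park, J.-M.; Deem, M.W. Evolutionary processes in finite populations. arXiv:1204.6023, 2012.
18. Hledík, M.; Barton, N.; Tkačik, G. Accumulation and maintenance of information in evolution. *Proc. Natl. Acad. Sci. USA* **2022**, *119*, e2123152119.
19. Muller, H.J. The relation of recombination to mutational advance. *Mutat. Res.* **1964**, *1*, 2–9.
20. Otwinowski, J.; Tanase-Nicola, S.; Nemenman, I. Speeding up evolutionary search by small fitness fluctuations. arXiv:1012.5343, 2010.
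21. Ueda, M. Absolute negative mobility in evolution. arXiv:1906.05471, 2019.
22. Reimann, P. Brownian motors: Noisy transport far from equilibrium. *Phys. Rep.* **2002**, *361*, 57–265.
23. Hermisson, J.; Redner, O.; Wagner, H.; Baake, E. Mutation–selection balance: Ancestry, load, and maximum principle. *Theor. Popul. Biol.* **2002**, *62*, 9–46.
24. Gross, L. Logarithmic Sobolev inequalities. *Am. J. Math.* **1975**, *97*, 1061–1083.
25. Krone, S.M.; Neuhauser, C. Ancestral processes with selection. *Theor. Popul. Biol.* **1997**, *51*, 210–237.
26. Lenz, U.; Kluth, S.; Baake, E.; Wakolbinger, A. Looking down in the ancestral selection graph: A probabilistic approach to the common ancestor type distribution. *Theor. Popul. Biol.* **2015**, *103*, 27–37.
27. Ledoux, M. *The Concentration of Measure Phenomenon*; American Mathematical Society, 2001.
28. Holley, R.; Stroock, D. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* **1987**, *46*, 1159–1194.
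29. Borges, R.; Szöllősi, G.J.; Kosiol, C. Quantifying GC-biased gene conversion in great ape genomes using polymorphism-aware models. *Genetics* **2019**, *212*, 1321–1336.
30. Miranda, C. Un'osservazione su un teorema di Brouwer. *Boll. Unione Mat. Ital.* (2) **1940**, *3*, 5–7.
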